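# The memory cost of replacing MPC exactly by a neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The control law of linear Model Predictive Control (MPC) is piecewise affine, so a ReLU network can reproduce it exactly. Since deep networks generate many affine pieces from few weights, one may hope that such a network is much smaller than the explicit solution. This paper shows that the hope fails when weights are stored as fractions. For a generic plant with a bounded input and most $B$-bit terminal weights, with $B$ large, an exact network of any depth needs almost $B$ bits for each distinct feedback gain. For one fixed stable plant with two states, it needs $2^{\Omega(N)}$ bits, where $N$ is the horizon. The proofs count the primes in the denominators of the gains. We also show that one hidden layer with a Hardtanh output is always exact for two control moves, and can fail at every width for three.

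**Contents**

1 Introduction
2 Model Predictive Control
 2.1 Networks with a Saturated Output
 2.2 Toy Example - Linearized Van der Pol Oscillator
3 Memory of exact neural controllers
 3.1 Notation
 3.2 Preliminaries
 3.3 Lower Bound for Generic Plants
 3.4 Exponential Growth for a Fixed Plant
4 Conclusion

## 1 Introduction

An MPC controller solves a constrained optimization problem at every sampling instant. With a linear model and a quadratic cost, the solution is a piecewise affine function of the state and can be tabulated offline [3]. The table can be very large, which has motivated its replacement by a neural network.

Martin Xavier, Chamoin and Fribourg [17] train a network with one ReLU layer and a Hardtanh output to imitate an input-constrained tracking controller. They observe a gap in performance and expect a larger network to reduce it. This raises the question studied here: can the gap be closed completely, and how much must then be stored? We use linear prediction models, for which an exact ReLU network is known to exist.

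Earlier work gives upper bounds. Karg and Lucia [13] construct exact deep ReLU networks, motivated by the exponential growth of the number of affine regions with depth. Ferlez and Shoukry [8] compute sufficient architectures, and Lupu and Necoara [15] obtain exact Hardtanh networks. Li and You [14] bound the complexity of approximate controllers. Drummond et al. [7] represent MPC by an implicit network, whose evaluation requires solving a fixed-point equation.

The usual lower-bound methods do not exclude a large saving from depth. Counting regions [18] gives only a logarithmic bound on size when depth is unrestricted. The exponential bounds of Hertrich and Loho [12] concern monotone and input-convex networks. Arithmetic restrictions on weights have been used to bound depth [11, 2]. We know of no earlier superpolynomial lower bound for an MPC law and networks of unrestricted architecture.

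Our starting point is that the slopes of a network are sums of products of its weights, whereas MPC inverts a different matrix in each region. Every prime in the denominator of a gain must therefore occur in the denominator of a weight. Alekseev [1] used forced divisibility by many primes in a similar way to bound bit size in proof complexity. The work here is to show that MPC gains do contain many different primes. The resulting bounds concern the digits of the weights. They do not bound the number of neurons when arbitrary real weights are free.

Section 2 defines the controller and examines the architecture of [17] (Theorem 1). Section 3 proves the memory bounds for generic plants (Theorem 2) and for a fixed plant (Theorem 3). Section 4 concludes.

## 2 Model Predictive Control

Consider the single-input plant

$$\boldsymbol{x}_{k+1}=\boldsymbol{A}\boldsymbol{x}_k+\boldsymbol{b}u_k,\qquad y_k=\boldsymbol{c}^\top\boldsymbol{x}_k,\qquad \boldsymbol{x}_k\in\mathbb{R}^n. \tag{1}$$

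The controller receives the state, the previous command and the reference, collected in $\boldsymbol{\xi}=(\boldsymbol{x}_0,u_{-1},r)$. Over $\boldsymbol{u}=(u_0,\dots,u_{N-1})\in[-1,1]^N$, it minimizes

$$J=\sum_{k=0}^{N-1}\Big[Q(y_k-r)^2+2S(y_k-r)(u_k-r)+R(u_k-r)^2+\alpha(u_k-u_{k-1})^2\Big]+\tau(y_N-r)^2. \tag{2}$$

The choice $Q=1$, $\alpha=0.1$, $S=R=\tau=0$ is the cost of [17] with its terms squared. The following is assumed throughout.

**Assumption 1.** *The weights satisfy $Q,R,\alpha,\tau\ge0$, $S^2\le QR$ and $R+\alpha>0$.*

Eliminating the states gives

$$J=\boldsymbol{u}^\top\boldsymbol{H}\boldsymbol{u}-2\boldsymbol{u}^\top\boldsymbol{L}\boldsymbol{\xi}+(\text{terms independent of }\boldsymbol{u}). \tag{3}$$

The matrix $\boldsymbol{H}$ is positive definite. Indeed, all stage costs are nonnegative, and at $\boldsymbol{\xi}=0$ the first nonzero command $u_k$ contributes $(R+\alpha)u_k^2$. The minimizer $\boldsymbol{u}^*$ is therefore unique. It is continuous and piecewise affine in $\boldsymbol{\xi}$ [3], and the control law is $\kappa(\boldsymbol{\xi})=u_0^*$.

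The *free set* at $\boldsymbol{\xi}$ is $F=\{k:|u_k^*|<1\}$. Fixing $F$ and the signs of the other commands defines a convex region of parameters. On it, $\kappa$ is constant if $0\notin F$. Otherwise $\kappa$ is affine, and its *gain* is the row of index $0$ of $\boldsymbol{H}_{FF}^{-1}\boldsymbol{L}_F$. Subscripts here select rows and columns.

### 2.1 Networks with a Saturated Output

Let $\sigma(t)=\max\{t,0\}$, and let $\operatorname{sat}$ be the Hardtanh function, that is, the projection onto $[-1,1]$. The architecture of [17] is

$$\boldsymbol{\xi}\mapsto\operatorname{sat}\Big(a_0+\sum_{i=1}^m a_i\,\sigma(\boldsymbol{w}_i^\top\boldsymbol{\xi}+\theta_i)\Big). \tag{4}$$

Write $\boldsymbol{M}=\boldsymbol{H}^{-1}$, and let $\hat{\boldsymbol{u}}=\boldsymbol{M}\boldsymbol{L}\boldsymbol{\xi}$ be the unconstrained minimizer. The next result holds for any strictly convex problem (3) on $[-1,1]^N$. Explicit solutions for two moves are classical [10], and the obstruction in (ii) is a failure of the consistent variation property of Chua and Deng [6].

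**Theorem 1.** *(i) If $M_{0i}M_{ij}=0$ for all distinct $i,j\ge1$, which is automatic for $N\le2$, then $\kappa$ has the form (4) with $m=2N$:*

$$\kappa=\operatorname{sat}\Big(\hat u_0-\sum_{i\ge1}\frac{M_{0i}}{M_{ii}}\big[\sigma(\hat u_i-1)-\sigma(-\hat u_i-1)\big]\Big). \tag{5}$$

*(ii) Suppose that $\boldsymbol{L}$ has rank $N$ and that $M_{0i}M_{ij}\ne0$ for some distinct $i,j\ge1$. Let $\boldsymbol{\xi}^*$ be any point where $\hat u_i=\hat u_j=1$ and $|\hat u_k|<1$ for all other $k$. Then no network (4), of any width and with any real weights, equals $\kappa$ near $\boldsymbol{\xi}^*$.*

*Proof.* (i) Minimizing over $u_1,\dots,u_{N-1}$ leaves a strictly convex function of $u_0$. Hence $\kappa=\operatorname{sat}(\tilde u_0)$, where $\tilde{\boldsymbol{u}}$ solves the problem without the constraint on $u_0$.

The optimality conditions read $\tilde{\boldsymbol{u}}=\hat{\boldsymbol{u}}-\boldsymbol{M}\boldsymbol{\mu}$, with $\mu_0=0$ and $\mu_i$ in the normal cone of $[-1,1]$ at $\tilde u_i$. If $i\ge1$ and $M_{0i}\ne0$, row $i$ reduces to $\tilde u_i=\hat u_i-M_{ii}\mu_i$. Thus $M_{ii}\mu_i=\hat u_i-\operatorname{sat}(\hat u_i)$, and row $0$ gives (5). The term $\hat u_0=\sigma(\hat u_0)-\sigma(-\hat u_0)$ takes two neurons.

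(ii) Near $\boldsymbol{\xi}^*$, only the upper bounds on $u_i$ and $u_j$ can be active, and $|\kappa|<1$. An exact network therefore equals $\kappa$ before its output is saturated. Since $\sigma(t)=(t+|t|)/2$, the law is then locally an affine function plus an even function of $\boldsymbol{\xi}-\boldsymbol{\xi}^*$. Its points of non-differentiability are thus locally symmetric about $\boldsymbol{\xi}^*$.

Choose a small $\boldsymbol{\zeta}$ such that $\hat u_i=1$ and $\hat u_j=1-\delta<1$ at $\boldsymbol{\xi}^*+\boldsymbol{\zeta}$. Near this point, $\kappa=\hat u_0-(M_{0i}/M_{ii})\sigma(\hat u_i-1)$, so $\kappa$ is not differentiable there.

At $\boldsymbol{\xi}^*-\boldsymbol{\zeta}$ we have $\hat u_i=1$ and $\hat u_j=1+\delta$. If $M_{ij}>0$, the solution has $\mu_j=\delta/M_{jj}>0$ and $u_i^*=1-M_{ij}\mu_j<1$. If $M_{ij}<0$, both bounds are active, with positive multipliers

$$(\mu_i,\mu_j)=\frac{\delta\,(-M_{ij},\,M_{ii})}{M_{ii}M_{jj}-M_{ij}^2}.$$

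In both cases complementarity is strict, so $\kappa$ is affine near $\boldsymbol{\xi}^*-\boldsymbol{\zeta}$. This contradicts the symmetry. □

### 2.2 Toy Example - Linearized Van der Pol Oscillator

Linearize the oscillator of [17] at the origin and apply Euler's method with the sampling time $0.5$ used there. This gives

$$\boldsymbol{A}=\begin{pmatrix}1&1/2\\-1/2&3/2\end{pmatrix},\qquad \boldsymbol{b}=\begin{pmatrix}0\\1/2\end{pmatrix},\qquad \boldsymbol{c}=\begin{pmatrix}1\\0\end{pmatrix}.$$

Take $N=5$, $Q=1$, $\alpha=0.1$ and $S=R=\tau=0$. The commands $u_3,u_4$ affect no penalized output, so $u_4^*=u_3^*=u_2^*$ and three variables remain. The matrix $\boldsymbol{\Gamma}$ mapping $(u_0,u_1,u_2)$ to $(y_2,y_3,y_4)$ and the reduced Hessian are

$$\boldsymbol{\Gamma}=\frac18\begin{pmatrix}2&0&0\\5&2&0\\9&5&2\end{pmatrix},\qquad \boldsymbol{H}=\frac1{320}\begin{pmatrix}614&243&90\\243&209&18\\90&18&52\end{pmatrix}.$$

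The cofactors of $320\boldsymbol{H}$ in positions $(0,1)$ and $(1,2)$ are $-11016$ and $10818$. Hence $M_{01}M_{12}\ne0$.

The plant is observable and $4\boldsymbol{A}^2-10\boldsymbol{A}+7\boldsymbol{I}=0$. As $\boldsymbol{x}_0$ varies, the zero-input response $(y_2,y_3,y_4)$ therefore fills the plane orthogonal to $(7,-10,4)^\top=\boldsymbol{\Gamma}(28,-110,165)^\top$. By the normal equations, $\hat{\boldsymbol{u}}$ fills the plane

$$16.6\,\hat u_0-41.3\,\hat u_1+28.5\,\hat u_2=r+2.8\,u_{-1}.$$

So $\boldsymbol{L}$ has rank $3$, and $\hat{\boldsymbol{u}}=(0.9,1,1)$ is attained with the admissible values $r=0.74$ and $u_{-1}=0.5$. By Theorem 1, no width makes (4) exact for this controller. We therefore turn to arbitrary architectures.

## 3 Memory of exact neural controllers

After fixing the network model (Subsection 3.1) and proving two arithmetic lemmas (Subsection 3.2), we treat generic plants (Subsection 3.3) and a fixed plant (Subsection 3.4).

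### 3.1 Notation

A *network* $\mathcal{N}$ is a finite acyclic graph of units, one of which is the output. Each unit applies $\sigma$, $\operatorname{sat}$ or the identity to an affine combination of inputs and earlier units. Depth, width and skip connections are unrestricted, so max-pooling can also be expressed. Weights are rational numbers in lowest terms, while biases may be any real numbers.

We use three measures:

- $\operatorname{size}(\mathcal{N})$ is the total number of binary digits in the numerators and denominators of the weights of all connections.
- $\operatorname{mem}(\mathcal{N})$ is the same total with each distinct weight counted once, so weight sharing is free.
- $\operatorname{den}(\mathcal{N})$ is the least common denominator of the weights.

They satisfy

$$\operatorname{size}(\mathcal{N})\ge\operatorname{mem}(\mathcal{N})\ge\log_2\operatorname{den}(\mathcal{N}). \tag{6}$$

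A *segment* is a line segment of positive length in parameter space, parallel to the first state coordinate. Slopes are taken with respect to that coordinate. The letter $p$ denotes a prime, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Preliminaries

A network is *exact on* a set $\Omega$ if it equals $\kappa$ there.

**Problem 1.** *Given the controller (1)–(2) and a set $\Omega$, bound $\operatorname{mem}(\mathcal{N})$ from below over all networks exact on $\Omega$.*

**Lemma 1.** *On any segment, a network of size $W$ has at most $3^W$ affine pieces. Each slope is rational, with a denominator at most $2^W$ whose prime factors divide $\operatorname{den}(\mathcal{N})$.*

*Proof.* Process the units in topological order. Each unit with an incoming connection splits every current interval into at most three, and there are at most $W$ such units. On each final interval, every activation acts with slope $0$ or $1$. The output slope is therefore a sum of products of weights along paths. No path repeats a connection, so multiplying the slope by the denominators of all connections gives an integer. □

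The second lemma is an instance of Rankin's method. It shows that most of the size of a typical large integer comes from distinct large primes.

**Lemma 2.** *Let $K\ge16$ and $\delta=1/\log_2K$. For a positive integer $D$, put $m(D)=D\big/\prod_{p\mid D,\ p>K}p$. Then, for all $X\ge1$,*

$$\sum_{D\le X}m(D)^\delta\le CX.$$

*Proof.* Write $m(D)^\delta=\sum_{k\mid D}h(k)$, where $h$ is multiplicative and $h(p^j)=m(p^j)^\delta-m(p^{j-1})^\delta$. Then $0\le h(p^j)\le\delta p^{j\delta}\ln p$, and $h(p)=0$ for $p>K$. Moreover, $\delta\le1/4$, and $p^\delta\le2$ for $p\le K$. Hence

$$\frac1X\sum_{D\le X}m(D)^\delta\le\sum_k\frac{h(k)}k\le\exp\Big(2\delta\sum_{p\le K}\frac{\ln p}p+\sum_p\sum_{j\ge2}p^{-3j/4}\ln p\Big).$$

The first term in the exponent is bounded by Mertens' estimate $\sum_{p\le K}(\ln p)/p=\ln K+O(1)$. The second is a convergent series. □

### 3.3 Lower Bound for Generic Plants

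We first isolate the dependence on the terminal weight. Put $g_k=\boldsymbol{c}^\top\boldsymbol{A}^{N-1-k}\boldsymbol{b}$, let $\eta$ be the first entry of $\boldsymbol{c}^\top\boldsymbol{A}^N$, and let $\boldsymbol{l}$ be the first column of $\boldsymbol{L}$. Then

$$\boldsymbol{H}=\boldsymbol{H}^0+\tau\boldsymbol{g}\boldsymbol{g}^\top,\qquad\boldsymbol{l}=\boldsymbol{l}^0-\tau\eta\boldsymbol{g},$$

where $\boldsymbol{H}^0$ and $\boldsymbol{l}^0$ do not depend on $\tau$. For $F\ni0$, write $\boldsymbol{G}_F=(\boldsymbol{H}^0_{FF})^{-1}$. By the Sherman–Morrison formula, the slope of $\kappa$ in a region with free set $F$ is

$$s_F(\tau)=s_F(0)-\frac{\tau\beta_F}{1+\tau\gamma_F}, \tag{7}$$

where

$$\gamma_F=\boldsymbol{g}_F^\top\boldsymbol{G}_F\boldsymbol{g}_F,\qquad\beta_F=(\boldsymbol{G}_F\boldsymbol{g}_F)_0\,\big(\eta+\boldsymbol{g}_F^\top\boldsymbol{G}_F\boldsymbol{l}^0_F\big).$$

**Assumption 2.** *As $F$ ranges over the subsets of $\{0,\dots,N-1\}$ containing $0$, the numbers $\beta_F$ are nonzero and the numbers $\gamma_F$ are pairwise distinct.*

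This implies $\boldsymbol{g}_F\ne0$, and hence $\gamma_F>0$. The assumption holds for generic plants under every admissible cost, including the squared cost of [17].

**Proposition 1.** *Fix $n$, $N$ and $Q,S,R,\alpha$. Assumption 2 holds for all $(\boldsymbol{A},\boldsymbol{b},\boldsymbol{c})$ outside the zero set of a nonzero polynomial.*

*Proof.* The quantities $\beta_F$ and $\gamma_F-\gamma_{F'}$, for $F\ne F'$, are rational functions of the plant. It suffices to show that none vanishes identically.

Take $\boldsymbol{A}=a\boldsymbol{I}$, $\boldsymbol{b}=(1,0,\dots,0)^\top$ and $\boldsymbol{c}=\epsilon\boldsymbol{b}$, and let $\epsilon\to0$. Then $\boldsymbol{l}^0\to0$, and $\boldsymbol{H}^0$ tends to a positive definite tridiagonal matrix $\boldsymbol{E}$ with off-diagonal entries $-\alpha$. Consequently,

$$\frac{\beta_F}{\epsilon^2}\to\sum_{j\in F}(\boldsymbol{E}_{FF}^{-1})_{0j}\,a^{2N-1-j},\qquad\frac{\gamma_F}{\epsilon^2}\to\phi_F(a):=\sum_{i,j\in F}(\boldsymbol{E}_{FF}^{-1})_{ij}\,a^{2N-2-i-j}.$$

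The first polynomial has a positive leading coefficient. It remains to show that $\phi_F$ determines $F$, which is clear when $\alpha=0$.

For $\alpha>0$, $\phi_F$ is the sum of the polynomials $\phi_I$ over the maximal runs $I$ of consecutive indices in $F$. If the first run is $I=\{i,\dots,j\}$, the leading term is $(\boldsymbol{E}_{II}^{-1})_{ii}\,a^{2N-2-2i}$, whose degree determines $i$. The reciprocal of its coefficient is the continued fraction

$$E_{ii}-\alpha^2/\big(E_{i+1,i+1}-\alpha^2/(\cdots-\alpha^2/E_{jj})\big).$$

All its denominators are positive Schur complements, so it strictly decreases with $j$. The leading term thus determines $I$. Subtract $\phi_I$ and repeat. □

Let $\nu(\Omega)$ be the number of sets $F\ni0$ that are the free set along some segment in $\Omega$. For open $\Omega$, it is at least the number of distinct nonzero gains on the full-dimensional regions meeting $\Omega$. A *$B$-bit terminal weight* is a number $\tau=t/2^B$ with $t\in\{1,\dots,2^B\}$.

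**Theorem 2.** *Let the plant and $Q,S,R,\alpha$ be rational and satisfy Assumption 2. Choose $\Lambda\ge2$ so that the numerators and denominators of all $s_F(0),\beta_F,\gamma_F$ have absolute value at most $2^\Lambda$. Let $0<\varepsilon<1$. For all but a fraction*

$$C\,2^{\,N+\Lambda-\varepsilon B/(2\Lambda)}$$

*of the $B$-bit terminal weights, every set $\Omega$ and every network exact on $\Omega$ satisfy*

$$\operatorname{mem}(\mathcal{N})\ge(1-\varepsilon)\,B\,\nu(\Omega). \tag{8}$$

*Proof.* Write $\gamma_F=i_F/j_F$ in lowest terms with $i_F,j_F>0$. Set $K=4^\Lambda$ and $D_F=j_F2^B+i_Ft$. Equation (7) becomes

$$s_F(\tau)=s_F(0)-\beta_F\,\frac{t\,j_F}{D_F}.$$

Let $p>K$ divide $D_F$. Then $p\nmid t$, since otherwise $p$ would divide $j_F2^B$. Nor does $p$ divide $j_F$, the numerator or denominator of $\beta_F$, or the denominator of $s_F(0)$. So $p$ divides the reduced denominator of $s_F(\tau)$. If $F$ is counted in $\nu(\Omega)$, Lemma 1 gives $p\mid\operatorname{den}(\mathcal{N})$.

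Such a prime cannot divide $D_{F'}$ for another set $F'$. It would then divide

$$i_{F'}D_F-i_FD_{F'}=(i_{F'}j_F-i_Fj_{F'})\,2^B,$$

whose first factor is nonzero by Assumption 2 and has absolute value at most $K$. Since $D_F\ge2^B$, inequality (6) yields

$$\operatorname{mem}(\mathcal{N})\ge\sum_F\big(B-\log_2m(D_F)\big), \tag{9}$$

where the sum runs over the $\nu(\Omega)$ sets that occur.

For each $F$, the map $t\mapsto D_F$ is injective, with values at most $2^{\Lambda+B+1}$. By Lemma 2, the fraction of $t$ for which $m(D_F)>2^{\varepsilon B}$ is at most $C\,2^{\Lambda+1-\varepsilon B/(2\Lambda)}$. Exclude these values for all $2^{N-1}$ sets $F\ni0$, whether or not they occur. For every remaining $t$, (9) gives (8). □

**Remark 1.** By Cramer's rule, $\Lambda$ can be taken polynomial in $N$ and in the bit length of the data other than $\tau$. A polynomial precision $B$ therefore makes the exceptional fraction exponentially small. Each of the $n+2$ entries of a gain has the form (7), so listing all the gains takes at most $(2n+4+o(1))B\nu(\Omega)$ bits as $B\to\infty$. In this limit, no architecture improves on that list by more than a factor $2n+4$, whatever the horizon.

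### 3.4 Exponential Growth for a Fixed Plant

Theorem 2 uses a terminal weight with many digits. We now show that the memory can grow exponentially when all data are fixed and only the horizon increases. Consider a first-order lag subject to a decaying disturbance:

$$\boldsymbol{A}=\begin{pmatrix}1/2&-1\\0&1/20\end{pmatrix},\quad\boldsymbol{b}=\begin{pmatrix}1/2\\0\end{pmatrix},\quad\boldsymbol{c}=\begin{pmatrix}1\\0\end{pmatrix},\quad(Q,S,R,\alpha)=(5,2,1,0),\quad\tau\in[0,1]. \tag{10}$$

The plant is stable and the stage cost is positive definite. As for the oscillator of [17], holding the output at $r$ requires the command $u=r$. Let $\mathcal{I}$ be the segment

$$\boldsymbol{x}_0\in[-1.1,-0.9]\times\{1/40\},\qquad u_{-1}=r=-1.$$

Introduce the matrices

$$\boldsymbol{T}_f=\begin{pmatrix}3&-1\\1&0\end{pmatrix},\qquad\boldsymbol{T}_s=\begin{pmatrix}1/2&8\\0&2\end{pmatrix}.$$

They have determinant $1$ and act on the projective line by $T_f(z)=3-1/z$ and $T_s(z)=4+z/4$.

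Separated scales are known to produce exponentially long solution paths in parametric quadratic programs [9, 16]. Here the scales are generated by the time-invariant plant itself.

**Lemma 3.** *For the controller (10), the segment $\mathcal{I}$ splits into $2^N$ intervals of length at least $2^{-CN}$, one for each free set $F\subseteq\{0,\dots,N-1\}$. If $0\in F$, then*

$$s_F(\tau)=-1-\frac2{z_F},\qquad z_F=T_{w_1}\circ\dots\circ T_{w_{N-1}}(2+\tau/2), \tag{11}$$

*where $w_k=f$ for $k\in F$ and $w_k=s$ otherwise.*

*Proof.* Put $e_k=y_k+1$, $v_k=u_k+1\in[0,2]$ and $d_k=20^{-k}/40$. On $\mathcal{I}$,

$$e_{k+1}=\tfrac12(e_k+v_k)-d_k,\qquad|e_0|\le4d_0,$$

and the stage cost is $5e_k^2+4e_kv_k+v_k^2\ge v_k^2/5$.

The choice $\boldsymbol{v}=0$ gives $|e_k|\le7d_02^{-k}$ and $J\le327d_0^2$. The optimum therefore has $v_k\le41d_0<2$. The upper bound is never active, so each free set corresponds to a single, possibly empty, interval of $\mathcal{I}$.

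Define the adjoint variables by $\lambda_N=\tau e_N$ and $\lambda_k=5e_k+2v_k+\lambda_{k+1}/2$. Then

$$\mu_k:=\frac12\frac{\partial J}{\partial v_k}=2e_k+v_k+\frac{\lambda_{k+1}}2.$$

Optimality is equivalent to $v_k\ge0$, $\mu_k\ge0$ and $v_k\mu_k=0$ for all $k$. With $\pi_k=2e_k+\lambda_k/2$, the state and adjoint equations become

$$v_k=2e_{k+1}+2d_k-e_k,\qquad\mu_k=e_k+\pi_{k+1}+2d_k,\qquad\pi_k=\tfrac72e_k+e_{k+1}+\tfrac12\pi_{k+1}+2d_k.$$

In particular, $v_k+\mu_k=\psi_k$, where $\psi_k:=4d_k+2e_{k+1}+\pi_{k+1}$.

Write $\boldsymbol{q}_k=(\pi_k,e_k)^\top$. Imposing $\mu_k=0$ for $k\in F$ and $v_k=0$ otherwise gives the backward recursion

$$\boldsymbol{q}_k=\begin{cases}-\boldsymbol{T}_f\,\boldsymbol{q}_{k+1}-d_k(5,2)^\top,&k\in F,\\ \phantom{-}\boldsymbol{T}_s\,\boldsymbol{q}_{k+1}+d_k(9,2)^\top,&k\notin F,\end{cases}\qquad\boldsymbol{q}_N=e_N\begin{pmatrix}2+\tau/2\\1\end{pmatrix}. \tag{12}$$

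Both branches satisfy the remaining sign condition whenever $\psi_k>0$.

Fix any $F$ and any $|e_N|\le d_{N-1}/3$, so that $\|\boldsymbol{q}_N\|_\infty\le d_{N-1}$. If $\|\boldsymbol{q}_{k+1}\|_\infty\le d_k$, then

$$d_k\le\psi_k\le7d_k,\qquad|e_k|\le4d_k,\qquad\|\boldsymbol{q}_k\|_\infty\le17.5\,d_k<20\,d_k.$$

By backward induction, (12) produces an optimal trajectory that starts in $\mathcal{I}$ and has free set exactly $F$.

Finally, differentiate (12) with respect to $e_N$, writing derivatives with a dot. The ratios $z_k=\dot\pi_k/\dot e_k$ satisfy $z_k=T_{w_k}(z_{k+1})$ and stay in $[2,\infty)$. We have $\dot e_k=-z_{k+1}\dot e_{k+1}$ for $k\in F$, and $\dot e_k=2\dot e_{k+1}$ otherwise. Thus $|\dot e_0|\ge1$, and the interval has length at least $2d_{N-1}/3$. If $0\in F$, then $v_0=\psi_0$, and the slope is $\dot\psi_0/\dot e_0=-(2+z_1)/z_1$. □

Having many different slopes does not by itself force many primes, since the denominators could all be built from a few. To exclude this, we use expansion modulo primes, as in the affine sieve [5].

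Bourgain and Gamburd [4] proved the following. If a finite subset of $\mathrm{SL}_2(\mathbb{Z})$ generates a non-elementary group, then the corresponding Cayley graphs of $\mathrm{SL}_2(\mathbb{F}_p)$, for $p$ large, form an expander family. We apply this to

$$\boldsymbol{U}_1=\begin{pmatrix}1&11\\0&1\end{pmatrix},\qquad\boldsymbol{U}_2=\begin{pmatrix}1&0\\-11&1\end{pmatrix},$$

which generate a free group of rank two. Pulling subsets of the projective line back to the group gives constants $c_0>0$ and $p_0>11$ such that

$$\max_{i=1,2}|U_iX\setminus X|\ge c_0\min\{|X|,|X^c|\}\qquad\text{for all }p\ge p_0,\ X\subseteq\mathbb{P}^1(\mathbb{F}_p). \tag{13}$$

**Theorem 3.** *There are absolute constants $c_1>0$ and $N_0$ with the following property. For the controller (10), with any rational $\tau\in[0,1]$ and any $N\ge N_0$, each prime in $[p_0,2^{c_1N}]$ divides the denominator of a slope of $\kappa$ on $\mathcal{I}$. Every network exact on $\mathcal{I}$ satisfies*

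$$\operatorname{mem}(\mathcal{N})\ge2^{c_1N}.$$

*Proof.* Set

$$\boldsymbol{V}_1=\boldsymbol{T}_f^{-1}\boldsymbol{T}_s=\begin{pmatrix}0&2\\-1/2&-2\end{pmatrix},\qquad\boldsymbol{V}_2=\boldsymbol{T}_f^{-1}\boldsymbol{V}_1\boldsymbol{T}_f.$$

For $\boldsymbol{f}_1=(-2,1)^\top$ and $\boldsymbol{f}_2=(1,5)^\top$, direct computation gives

$$-\boldsymbol{V}_1\boldsymbol{f}_1=\boldsymbol{f}_1,\quad-\boldsymbol{V}_1\boldsymbol{f}_2=\boldsymbol{f}_2+\tfrac{11}2\boldsymbol{f}_1,\quad-\boldsymbol{V}_2\boldsymbol{f}_1=\boldsymbol{f}_1-\tfrac{11}2\boldsymbol{f}_2,\quad-\boldsymbol{V}_2\boldsymbol{f}_2=\boldsymbol{f}_2.$$

In this basis, $\boldsymbol{V}_i^2$ has matrix $\boldsymbol{U}_i$. The basis has determinant $-11$, so it remains a basis modulo every $p\ge p_0$. Since $|V_i^2X\setminus X|\le2|V_iX\setminus X|$, inequality (13) holds for $V_1,V_2$ with constant $c_0/2$.

Fix $p\ge p_0$. Let $X_0\subset\mathbb{P}^1(\mathbb{F}_p)$ consist of the reduction of $2+\tau/2$, and put $X_{k+1}=T_fX_k\cup T_sX_k$. Reduction modulo $p$ commutes with both maps, so $X_{N-1}$ is the set of reductions of the numbers $z_F$ in (11).

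Because $\boldsymbol{T}_f^2\boldsymbol{V}_1=\boldsymbol{T}_f\boldsymbol{T}_s$ and $\boldsymbol{T}_f^2\boldsymbol{V}_2=\boldsymbol{T}_s\boldsymbol{T}_f$, we have

$$X_{k+2}\supseteq T_f^2\,(X_k\cup V_1X_k\cup V_2X_k).$$

It follows that

$$|X_{k+2}|\ge|X_k|+\tfrac{c_0}2\min\{|X_k|,|X_k^c|\}.$$

The sets grow geometrically until they contain half of the $p+1$ points, and their complements then shrink geometrically. Hence $X_k=\mathbb{P}^1(\mathbb{F}_p)$ for all $k\ge C\log_2p$.

For a suitable $c_1$ and every $p\in[p_0,2^{c_1N}]$, we conclude that $0\in X_{N-1}$. Thus $p$ divides the reduced numerator of some $z_F$, and so divides the denominator of $s_F=-1-2/z_F$. This slope occurs on $\mathcal{I}$ by Lemma 3. Lemma 1, inequality (6) and the prime number theorem now give, for large $N$,

$$\operatorname{mem}(\mathcal{N})\ge\sum_{p_0\le p\le2^{c_1N}}\log_2p\ge2^{c_1N}.\qquad\square$$

In particular, an exact network whose weights have polynomially many digits needs exponentially many distinct weights. For typical terminal weights, the order of growth can be determined exactly.

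**Corollary 1.** *Consider (10) with $B\ge CN^2$. For all but a fraction $2^{-N}$ of the $B$-bit terminal weights, the least memory of a network exact on $\mathcal{I}$ lies between $2^{N-2}B$ and $C\,2^NB$. The upper bound is achieved by the architecture (4), so on $\mathcal{I}$ depth saves at most a constant factor.*

*Proof.* We first check Assumption 2. By (11), $s_F$ is a nonconstant Möbius function of $\tau$, so $\beta_F\ne0$. Its pole $\tau=-1/\gamma_F$ is given by

$$2+\tau/2=T_{w_{N-1}}^{-1}\circ\dots\circ T_{w_1}^{-1}(0).$$

The maps $T_f^{-1}(z)=1/(3-z)$ and $T_s^{-1}(z)=4z-16$ send $(-\infty,1]$ injectively into its disjoint subsets $(0,1/2]$ and $(-\infty,-12]$. Different sets $F$ therefore have different poles.

Formula (11) also allows $\Lambda\le CN$. Theorem 2 with $\varepsilon=1/2$ and $\nu(\mathcal{I})=2^{N-1}$ gives the lower bound.

For the upper bound, (12) expresses $e_0$ and every $\psi_k$ as affine functions of $e_N$, with coefficients of $O(N+B)$ digits. Each breakpoint solves an equation $\psi_k=0$. All breakpoints and slopes thus have $O(N+B)$ digits. One ReLU unit per interval represents $\kappa$ on $\mathcal{I}$, and the output saturation leaves it unchanged. □

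The same obstruction limits approximation at high accuracy.

**Corollary 2.** *Consider (10) with $\tau=1$ and $N\ge N_0$. If a network has uniform error at most $\epsilon\in(0,1)$ on $\mathcal{I}$, then*

$$\operatorname{size}(\mathcal{N})\ge\min\Big\{2^{c_1N},\ \tfrac13\log_2(1/\epsilon)-CN\Big\}.$$

*Proof.* Suppose that $W=\operatorname{size}(\mathcal{N})<2^{c_1N}$. By the last inequality in the proof of Theorem 3, some prime in $[p_0,2^{c_1N}]$ does not divide $\operatorname{den}(\mathcal{N})$. Choose a slope $s_F$ whose denominator contains this prime. By (11), that denominator is at most $2^{CN}$.

By Lemma 1, every slope of the network differs from $s_F$ by at least $2^{-W-CN}$. By Lemmas 1 and 3, the network is affine on a part of the interval of $F$ of length at least $3^{-W}2^{-CN}$. Hence $\epsilon\ge6^{-W}2^{-CN}$, after enlarging $C$. □

**Remark 2.** The optimization problem (10) is itself easy. For $\tau=1$, the entries of $\boldsymbol{H}$ and $\boldsymbol{L}$ have $O(N)$ digits, and $\frac15\boldsymbol{I}\preceq\boldsymbol{H}\preceq11\boldsymbol{I}$. The minimizer is the fixed point of the contraction

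$$\boldsymbol{u}\mapsto\operatorname{sat}\big(\boldsymbol{u}-\tfrac1{11}(\boldsymbol{H}\boldsymbol{u}-\boldsymbol{L}\boldsymbol{\xi})\big).$$

This is an exact implicit network of polynomial size, of the kind considered in [7]. Theorem 3 thus separates implicit from feed-forward networks exponentially in memory. Unrolling the contraction, as in [15], reaches error $\epsilon$ with size $\operatorname{poly}(N)\log(2/\epsilon)$. By Corollary 2, the logarithmic factor cannot be removed until $\epsilon$ is doubly exponentially small in $N$.

**Remark 3.** Algebraic weights do not avoid Theorems 2 and 3. Define $\operatorname{den}(\mathcal{N})$ as the least positive integer whose product with every weight is an algebraic integer. A rational algebraic integer is an integer, so the primes in the denominator of a rational slope still divide $\operatorname{den}(\mathcal{N})$. Inequality (6) remains true if each weight is stored through its minimal polynomial over $\mathbb{Z}$.

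## 4 Conclusion

One ReLU layer with a saturated output reproduces every two-move controller of the form (1)–(2), but fails at all widths on a linearized Van der Pol example with three effective moves. Deeper networks are always able to be exact. For generic plants and typical high-precision terminal weights, however, they need memory proportional to the list of feedback gains. For one stable plant with two states, the memory grows exponentially with the horizon, although the optimization is uniformly well conditioned. On that example, a compact feed-forward controller is necessarily approximate.

Two questions remain open. The constant $c_1$ comes from an expansion theorem, and we do not know whether the base $2$ of Corollary 1 also holds for a fixed terminal weight. We also do not know whether the controller (10) can be computed by polynomially many neurons when their weights may have exponentially many digits.
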